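\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amstext,amsfonts}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{proposition}{\sc Proposition}
\newenvironment{proof}{\par \sc Proof.\rm}{\hspace*{\fill}$\Box$\vspace{1ex}}

\begin{document}

\title{Nash Equilibria of the Network Creation Game\\ are Trees for $\alpha>6n/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the network creation game, each of $n$ players buys incident edges at price
$\alpha$ and also pays the sum of its distances to the other players. The tree
conjecture says that all Nash equilibria are trees once $\alpha$ exceeds $n$.
Mamageishvili, Mihal\'ak and M\"uller proved this for $\alpha\ge 65n$, and the
best published bound, due to Dippel and Vetta, is $\alpha>2n$. We lower the
bound to $\alpha>6n/5$. Technically, we prove that a non-tree equilibrium of
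girth at least 11 has $\alpha<6n/5$. This proof is self-contained and uses no
computation. For girth at most 10 we rely on the linear-programming bounds
computed by Mamageishvili, Mihal\'ak and M\"uller. The result confirms their
conjecture that non-tree equilibria require $\alpha\le 1.3n$.
\end{abstract}

\section{Introduction}

Fabrikant et al.\,\cite{FLMPS} proposed the network creation game as a model of
networks that are built by selfish agents without a central authority. The
players form a set $V$ of $n$ vertices. Player $v$ chooses a set $E_v$ of edges
incident to $v$ and pays $\alpha>0$ for each. All chosen edges together form an
undirected graph $G$, and the cost of $v$ is
\[
  \alpha|E_v|+U(v),\qquad\text{where}\quad U(v)=\sum_{x\in V}d(v,x)
\]
is the \emph{usage cost} and $d$ is the distance in $G$. The choices form a
\emph{Nash equilibrium} if no player can lower its cost by changing only its own
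set, and we then call $G$ a Nash equilibrium as well. An equilibrium is
connected, and each of its edges has exactly one owner.

The \emph{price of anarchy} is the largest ratio between the total cost of an
equilibrium and the smallest possible total cost. For fixed $\varepsilon>0$ it
is bounded by a constant when $\alpha<n^{1-\varepsilon}$ \cite{DHMZ} and when
$\alpha>(1+\varepsilon)n$ \cite{AM19}, but it is unbounded in general
\cite{ABGL}. An equilibrium that is a tree costs at most five times the optimum
\cite{FLMPS}, so one would like to know when cycles can occur at all.

Equilibria with cycles exist for $\alpha=n-3$ \cite{MMM}, and the \emph{tree
conjecture} asserts that there are none for $\alpha>n$. They have been ruled out
for $\alpha\ge12n\lceil\log n\rceil$ \cite{AEEMR}, for $\alpha>273n$ \cite{MS},
and, by Mamageishvili, Mihal\'ak and M\"uller \cite{MMM}, for $\alpha\ge65n$.
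Later work reached $\alpha>17n$ \cite{AM17}, $\alpha>4n-13$ \cite{BL},
$\alpha>3n-3$ \cite{DV21} and $\alpha>2n$ \cite{DV24}. The authors of \cite{MMM}
also solved linear programs showing that an equilibrium of girth at most 10 has
$\alpha\le1.2n$. On the basis of experiments, they conjectured the bound
$\alpha\le1.3n$ for every finite girth.

In this paper we show that a non-tree equilibrium of girth at least 11 has
$\alpha<6n/5$. Together with the computation just mentioned, this implies that
every Nash equilibrium is a tree for $\alpha>6n/5$. The range $n<\alpha\le6n/5$
of the tree conjecture stays open.

As in \cite{MS,MMM,DV24}, we root the graph at a vertex of smallest usage cost
and let players replace one or two edges by an edge to the root. Our
Lemmas~\ref{lem:two} and~\ref{lem:gain} are variants of the bounds that Dippel
and Vetta \cite{DV24} derive from these changes. We add two ingredients. The
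first concerns a vertex of degree two in a biconnected component that owns
exactly one of its two edges. If this edge leads to a vertex of degree at most
three and has a short detour, then a constant fraction of all players sits at
its two ends or below them (Lemma~\ref{lem:thin}). The second is a discharging
argument, which takes the place of the earlier estimates of the average degree.

\section{Preliminaries}

In this section and the next, $G$ is a Nash equilibrium with $\alpha\ge6n/5$
that has a cycle, but no cycle of length at most 10. We will reach a
contradiction. Put $m=n/10$, so that $\alpha-n\ge2m$. We write $u\to v$ for an
edge owned by $u$, with \emph{tail} $u$ and \emph{head} $v$. It is an out-edge
of $u$ and an in-edge of $v$.

Fix a biconnected component $H$ with at least three vertices. Degrees, neighbors
and edges always refer to $H$, while the letter $x$ ranges over all of $V$. For
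$v\in H$, let $S(v)$ be the vertex set of the component of $G-E(H)$ that
contains $v$, and let $s(v)=|S(v)|$. The sets $S(v)$ partition $V$.

Let $r$ minimize $U$ over $H$, and call $h(x)=d(r,x)$ the \emph{level} of $x$. A
neighbor of $v$ on level $h(v)-1$ is a \emph{parent} of $v$, and a neighbor on
level $h(v)+1$ is a \emph{child}. An edge within a level is \emph{horizontal}.
We use the following terms.
\begin{itemize}
\item An edge is a \emph{cross edge} unless it joins a vertex to its only
  parent. By the girth assumption, both ends of a cross edge have level at least
  5. A vertex is \emph{plain} if it lies on no cross edge.
\item An edge $u\to a$ is \emph{firm} if $u$ is the only parent of $a$; then $a$
  is a \emph{firm child} of $u$. All other edges are \emph{loose}. Thus a loose
  edge is a cross edge or leads to the only parent of its owner.
\item An edge is \emph{short} if it is loose, or if it is firm and its head is
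  not plain.
\end{itemize}

For $u\in H$, let $D(u)$ be the set of all $x$ such that every shortest $r$--$x$
path contains $u$. Then $S(u)\subseteq D(u)$, and $D(a)\subseteq D(u)$ if $u$ is
the only parent of $a$. For $x\in D(u)$, every shortest $u$--$x$ path has length
$h(x)-h(u)$ and lies in $D(u)$. We call $u$ \emph{rich} if $|D(u)|>m$, and
\emph{poor} otherwise.

\begin{lemma}\label{lem:disjoint}
Let $u$ and $u'$ be joined by a path of length $\ell$ that contains a cross
edge. If $\ell+|h(u)-h(u')|\le10$, and in particular if $\ell\le5$, then $D(u)$
and $D(u')$ are disjoint.
\end{lemma}

\begin{proof}
Otherwise, say, $u'\in D(u)$, and a shortest $u$--$u'$ path has length
$h(u')-h(u)$. By the girth assumption it equals the given path, so $\ell\le5$.
The deeper end of the cross edge has a second parent. A shortest $r$--$u'$ path
through this parent must contain $u$. This yields a second $u$--$u'$ path of
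length $\ell$, and hence a cycle of length at most 10.
\end{proof}

The \emph{detour} of a firm edge $u\to a$ with $u\ne r$ is
$\lambda(a)=d_{G-u}(r,a)-h(a)$. Suppose that a cross edge joins $a$, or a firm
child of $a$, to a vertex $y$. By Lemma~\ref{lem:disjoint}, some shortest
$r$--$y$ path avoids $u$. Continuing it to $a$ shows that
\begin{equation}\label{eq:detour}
\lambda(a)\le
\begin{cases}
1&\text{if $a$ lies on a horizontal edge,}\\
2&\text{if $a$ is not plain,}\\
3&\text{if a firm child of $a$ lies on a horizontal edge,}\\
4&\text{if a firm child of $a$ is not plain.}
\end{cases}
\end{equation}
Let $X(a)$ be the set of all $x\in D(u)$ that have a shortest $u$--$x$ path
through $a$.

\begin{lemma}\label{lem:two}
Let $u$ own two edges $e,e'$, and let $h(u)\ge2$. For $x\in D(u)$, let
$\lambda_x$ be the largest $\lambda(a)$ over the firm edges $u\to a$ in
$\{e,e'\}$ with $x\in X(a)$, and let $\lambda_x=0$ if there is no such edge.
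Then $\sum_{x\in D(u)}\lambda_x>2m$. In particular, $u$ owns at most one loose
edge, and if $u$ is poor it owns at most one short edge.
\end{lemma}

\begin{proof}
Let $u$ replace $e$ and $e'$ by an edge to $r$. This saves $\alpha$. The new
distance to $x\notin D(u)$ is at most $1+h(x)$. For $x\in D(u)$, a shortest
$u$--$x$ path either survives or starts with a deleted firm edge. So the new
distance is at most $1+h(x)+\lambda_x$, and it is smaller for $x=u$. Hence
$U(u)+\alpha<U(r)+n+\sum\lambda_x$, and $U(r)\le U(u)$ gives the claim.
\end{proof}

Let $w$ own a loose edge $e$, and let $h(w)\ge2$. The \emph{weight} of $x$ at
$w$ is $\max\{0,\,1+h(x)-d_{G-e}(w,x)\}$. Let $\Gamma(w)$ be the sum of the
weights of all $x\in V$.

\begin{lemma}\label{lem:gain}
We have $\Gamma(w)+U(w)-U(r)\le n$, and thus $\Gamma(w)\le10m$. If a path of
length $t$ joins $w$ to $u\in H$ and avoids $e$, then every $x\in D(u)$ has
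weight at least $1+h(u)-t$ at $w$.
\end{lemma}

\begin{proof}
We claim that in $G-e$, every $x\in D(u)$ is within distance $h(x)-h(u)$ of $u$
or of $w$. Suppose that a shortest $u$--$x$ path uses $e$. If $e$ is a cross
edge, take instead a shortest $r$--$x$ path through another parent of the deeper
end of $e$; it contains $u$. If $e$ leads to the only parent of $w$, take the
part of the path from $w$ on. This proves the claim and the second statement.

Now let $w$ replace $e$ by an edge to $r$. By the claim for $u=r$, its new
distance to $x$ is at most $\min\{1+h(x),d_{G-e}(w,x)\}$. Summing over $x$ gives
$U(w)\le n+U(r)-\Gamma(w)$.
\end{proof}

\section{Bounds on $\alpha$ when all cycles are long}

We start with vertices of degree two. Such a vertex is \emph{thin} if it owns
exactly one of its edges. The edge swap behind the next lemma is standard
\cite{MS,MMM,DV24}, and part (b) is a variant of a lemma from \cite{MS}.

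\begin{lemma}\label{lem:swap}
Let $p\to z$, let $z$ have degree two, and let $v$ be its other neighbor. Put
$B=\{x: d(p,x)=d(v,x)+2\}$.
\begin{enumerate}
\item[(a)] $s(v)<|B|\le s(z)$.
\item[(b)] There is no path $p,z,\dots,z',p'$ of length at most 6 in which
  $z'\ne z$ has degree two and $p'\to z'$. In particular, every vertex has at
  most one in-edge with a thin tail.
\item[(c)] If $z$ is poor and $z\to v$ is firm, then no in-edge of $v$ has a
  rich tail.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the girth assumption, $B$ contains $S(v)$ and every neighbor of $v$ other
than $z$. If $p$ replaces $pz$ by $pv$, its distances to $S(z)$ grow by one,
those to $B$ drop by one, and no other distance grows.

(b) The subpath from $p$ to $z'$ is a shortest path, so $S(z')\subseteq B$. As
$B$ contains two vertices of $H$, we get $s(z')<s(z)$. By symmetry also
$s(z)<s(z')$.

(c) Here $h(p)=h(v)-2$. Let $y\to v$ with $y\ne z$, and let $x\in D(y)$. If $y$
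is a child of $v$, then $d(v,x)\le h(x)-h(v)\le d(p,x)-2$. If $yv$ is
horizontal, then $d(v,x)\le h(x)-h(v)+1$. Moreover $d(p,x)>h(x)-h(p)$, since
otherwise a shortest $r$--$x$ path would contain both $p$ and $y$, giving a
cycle of length at most 5. In both cases $x\in B$. Thus $|D(y)|\le s(z)\le m$.
\end{proof}

\begin{lemma}\label{lem:thin}
Let $z$ be thin, with $p\to z\to v$, $h(z)\ge2$ and $\deg v\le3$. Write $s=s(z)$
and $s'=s(v)$.
\begin{enumerate}
\item[(a)] If $zv$ is a cross edge, then $8s+4s'\ge n$ and
  $U(z)-U(r)\ge n-6s-2s'$. If in addition $\deg v=2$, then $4s+4s'\ge n$. If
  $zv$ is horizontal on level 5, then $11s+2s'\ge\alpha$.
\item[(b)] If $z\to v$ is firm and $\lambda(v)\le4$, then $z$ is rich. If in
  addition $\deg v=2$ and $\lambda(v)\le1$, then $4s+5|D(v)|\ge n$.
\item[(c)] If $v$ is the only parent of $z$ and $z$ is not plain, then $v$ is
  rich.
\end{enumerate}
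\end{lemma}

\begin{proof}
Let $B$ be as above and let $F=\{x:d(p,x)=d(v,x)+1\}$. Put $\beta=|B|$,
$\varphi=|F|$ and $\Phi=U(z)-U(r)$. The difference $d(z,x)-d(p,x)$ is $-1$ on
$S(z)\cup B$, it is $0$ on $F$, and it is $1$ elsewhere. Since $U(p)\ge U(r)$,
\begin{equation}\label{eq:phi}
  \Phi\ge n-\varphi-2s-2\beta.
\end{equation}

Let $p$ replace $pz$ by an edge to a neighbor $w\ne z$ of $v$. Its distances to
$S(z)$ grow by at most two, and no other distance grows. If $d(w,x)<d(v,x)$,
then the distance to $x$ drops by two for $x\in B$ and by one for $x\in F$.
Every $x\in(B\cup F)\setminus S(v)$ has such a neighbor $w$. Summing over $w$,
we get
\begin{equation}\label{eq:three}
  \varphi+2\beta\le2(\deg v-1)s+2s'.
\end{equation}

By Lemma~\ref{lem:swap}(a), $S(z)$ contains a player other than $z$. If this
player buys an edge to $r$, its distance to each $x$ drops by at least
$\max\{0,d(z,x)-h(x)\}$. The sum of these numbers equals
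$\Phi+\sum_x\max\{0,h(x)-d(z,x)\}$. Therefore
\begin{equation}\label{eq:add}
  \alpha\ge\Phi+h(z)s+\sum_{x\in B}\bigl(h(x)-d(z,x)\bigr).
\end{equation}

Finally, let $z$ delete $zv$. Its distances to $F$ grow by at most one, and
those outside $B\cup F$ do not change. Suppose that its new distance to $x\in B$
is at most $h(z)+h(x)+\ell_x$, and put $\Lambda=\sum_{x\in B}\ell_x$. Then
\begin{equation}\label{eq:del}
  \alpha\le\varphi+h(z)\beta+\Lambda+\sum_{x\in B}\bigl(h(x)-d(z,x)\bigr).
\end{equation}
As $\beta\le s$ and $h(z)\ge2$, inequalities \eqref{eq:add} and \eqref{eq:del}
give $\Phi\le\varphi-2(s-\beta)+\Lambda$. With \eqref{eq:phi} and
\eqref{eq:three} we obtain
\begin{equation}\label{eq:thin}
  n\le2\varphi+4\beta+\Lambda\le4(\deg v-1)s+4s'+\Lambda.
\end{equation}
We bound $\Lambda$ by routing from $z$ to $x$ through $r$.

(a) Deleting a cross edge changes no distance from $r$, so we may take
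$\Lambda=0$. The bound on $\Phi$ follows from \eqref{eq:phi} and
\eqref{eq:three}. A horizontal edge on level 5 lies on a cycle of length 11, so
its deletion increases distances by at most 9. In that case
$\alpha\le\varphi+9\beta\le11s+2s'$.

(b) We may take $\Lambda\le\lambda(v)|D(v)|$. Then \eqref{eq:thin} gives
$n\le8|D(z)|$, and also the second statement.

(c) Here $pz$ is a cross edge, so $z$ reaches $r$ through $p$ in at most
$h(z)+2$ steps without using $zv$. No shortest path from $r$ to $B$ uses $zv$.
Thus we may take $\Lambda\le2s$, and $n\le10s+4s'<10|D(v)|$.
\end{proof}

We now classify the loose edges $y\to v$ with $h(y)\ge5$. These include all
loose in-edges of vertices on level 4 or deeper.
\begin{itemize}
\item If $y$ is thin and not plain, the edge is \emph{weak} when $\deg v\ge4$,
  and has \emph{type A} when $\deg v\le3$.
\item Any other such edge with a rich tail has \emph{type B}.
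\item The edge has \emph{type C} if $y$ is poor, is a firm child of a rich
  vertex, and has an in-edge of type B.
\item The remaining edges are \emph{open}. Their tails are poor.
\end{itemize}
Edges of type A, B or C are \emph{loaded}. \emph{A loaded edge with a poor head
is a cross edge.} For type A this is Lemma~\ref{lem:thin}(c). For type B it
holds because the only parent of a rich vertex is rich, and for type C because
the tail is a firm child.

A loaded cross edge $y\to v$ has many players near it. Let $w$ own a loose edge,
and let a path of length $t\le4$ join $w$ to $v$ and avoid both edges. By
Lemma~\ref{lem:gain}, the edge $y\to v$ \emph{contributes} to $\Gamma(w)$
\begin{equation}\label{eq:load}
\begin{array}{ll}
\text{at least }\frac54(h(y)-t)m&\text{for type A,}\\[2pt]
\text{more than }(h(y)-t)m&\text{for type B,}\\[2pt]
\text{more than }(7-2t)m&\text{for type C.}
\end{array}
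\end{equation}
For type A we count $S(y)\cup S(v)$, which has at least $n/8$ elements by
Lemma~\ref{lem:thin}(a). For type B we count $D(y)$. For type C we count the
sets $D(\cdot)$ of the tail of a type B in-edge of $y$ and of the parent of $y$,
with weights $4-t$ and $3-t$.

For type A we also have $s(y)\ge n/12=\frac56m$, because $s(v)\le s(y)$.
Sometimes we take $w=v$ and have already counted $S(v)$ inside a larger set,
with a weight of at most $h(v)-1$. Two more units of weight are then left on
$S(v)$. For $5\le k\le\min\{8,h(y)\}$, the type A edge still adds at least
\begin{equation}\label{eq:overlap}
  k\,s(y)+2s(v)\ge(k-4)\tfrac56m+5m>km.
\end{equation}
If it is horizontal on level 5, then by Lemma~\ref{lem:thin}(a) it adds at least
\begin{equation}\label{eq:six}
  5s(y)+2s(v)=\tfrac17\bigl(11s(y)+2s(v)\bigr)+\tfrac37\bigl(8s(y)+4s(v)\bigr)
  \ge6m.
\end{equation}

When we add contributions below, we point out every overlap. Any other two
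counted sets are either sets $S(\cdot)$ of different vertices or are disjoint by
Lemma~\ref{lem:disjoint}. The path required by that lemma has length at most 5
unless we state otherwise.

\begin{lemma}\label{lem:one}
Let $b$ own a loose edge and be the head of a loaded cross edge $e$. Then $b$ is
the head of no other loaded cross edge. If $b$ is a firm child of a rich vertex,
then $e$ has type B and is horizontal on level 5. In particular, the tail of
every type C edge is on level 5.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:swap}(b), at most one in-edge of $b$ has type A. By
\eqref{eq:load}, two loaded cross in-edges would give $\Gamma(b)>10m$.

If $b$ is a firm child of a rich vertex $p$, then $D(p)$, counted with weight 4,
contributes more than $4m$. Unless $e$ is as claimed, it adds at least $6m$, by
\eqref{eq:load} for types B and C, and by \eqref{eq:overlap} or \eqref{eq:six}
for type A.
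\end{proof}

Call $b$ \emph{needy} if it owns an open edge, has a loaded in-edge, and is a
firm child of a vertex that is not thin. A needy vertex is poor and not plain.
Its parent is poor as well, since otherwise its out-edge would have type C by
Lemma~\ref{lem:one}. A vertex is \emph{busy} if it is plain and has a needy
child. By a \emph{busy child} we always mean a busy firm child.

\begin{lemma}\label{lem:needy}
\begin{enumerate}
\item[(a)] The parent of a needy vertex has no loaded in-edge.
\item[(b)] Let $q$ have a busy child. If $h(q)\ge5$, then $q$ owns no short edge
  and has no second busy child. If $h(q)=4$, then $q$ has no needy child.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $b$ be needy with parent $p$. A loaded in-edge of $p$ is a cross edge,
so $h(b)\ge6$. By \eqref{eq:load}, it contributes more than $4m$ to $\Gamma(b)$,
and the loaded in-edge of $b$ contributes more than $6m$.

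(b) Let $p$ be a busy child of $q$, let $b$ be its needy child, and let
$y\to b$ be loaded. Then $h(y)\in\{h(q)+2,h(q)+3\}$, so this edge has type A or
B. For type A we use \eqref{eq:overlap} at $b$, because $S(b)\subseteq D(q)$.

Suppose that $h(q)\ge5$ and that $q$ owns a short edge or an edge to a second
busy child. Apply Lemma~\ref{lem:two} to this edge and $q\to p$. Assume first
that $p$ can be chosen so that $yb$ is not horizontal. Then $h(y)\ge8$. Both
detours are at most 4, so $|D(q)|>m/2$. Hence $\Gamma(b)>8m+4|D(q)|>10m$.

Otherwise, the detours of the busy children are at most 3. If we use two busy
children, let $p$ be the one with the larger set $X(p)$. Lemma~\ref{lem:two}
gives $2m<2|D(q)|+2|X(p)|$. The shortest paths from $p$ to $X(p)$ lie in $D(q)$.
They avoid the open edge of $b$, whose head is outside $D(q)$ by
Lemma~\ref{lem:disjoint}. So the weight at $b$ is at least 4 on $D(q)$ and at
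least 6 on its subset $X(p)$. As $h(y)\ge7$, we again get a contradiction:
\[
  \Gamma(b)>7m+4|D(q)|+2|X(p)|\ge7m+3\bigl(|D(q)|+|X(p)|\bigr)>10m.
\]

Now suppose that $h(q)=4$ and that $q$ has a needy child $b'$. At $b'$ we count
$D(q)$ with weight 4, and the loaded in-edge of $b'$ adds more than $5m$, by
\eqref{eq:load} or \eqref{eq:overlap}. The set $D(y)$ has at least $\frac56m$
elements, each of weight at least $h(y)-3$. Lemma~\ref{lem:disjoint} applies
with paths of length at most 6 and level differences at most 3. If $h(y)=6$,
then $\lambda(p)\le3$ and $|D(q)|>\frac23m$ by Lemma~\ref{lem:two}, so
$\Gamma(b')>(\frac83+5+\frac52)m$. If $h(y)=7$, then $|D(q)|>\frac12m$ and
$\Gamma(b')>(2+5+\frac{10}3)m$. Both values exceed $10m$.
\end{proof}

We now let vertices hand tokens to their neighbors.
\begin{enumerate}
\item[(R1)] The tail of an open edge gives a token to its head.
\item[(R2)] The parent of a needy vertex gives a token to that vertex.
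\item[(R3)] A firm child $a$ of a poor vertex $q$ gives one token to $q$ if
  $h(q)\ge4$ and $a$ is plain and not busy, or if $h(q)\ge5$ and $q$ is thin.
\end{enumerate}
Only poor vertices give tokens. Rules (R1) and (R2) use a short edge of the
giver, so a vertex gives at most one token by these two rules together. It gives
at most one by (R3).

\begin{lemma}\label{lem:tokens}
Every vertex receives at least as many tokens as it gives. A thin vertex that is
not plain gives none.
\end{lemma}

\begin{proof}
Let $v$ be poor, and assume that $h(v)\ge5$, or that $h(v)=4$ and $v$ has no
busy child. By Lemma~\ref{lem:needy}(b), this covers every giver. By
Lemmas~\ref{lem:two}, \ref{lem:swap}(b) and~\ref{lem:needy}(b), $v$ receives a
token along each of its edges, with the following possible exceptions:
\begin{equation}\label{eq:except}
\begin{array}{l}
\text{one firm in-edge; one out-edge, short or to a busy child;}\\
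\text{its loaded in-edges; one weak in-edge, if $\deg v\ge4$.}
\end{array}
\end{equation}
In particular, $v$ receives a token if $\deg v\ge3$ and it has no loaded
in-edge. Now let $v$ be a giver.

\emph{Case 1: $\deg v=2$.} If $v$ gives by (R3), it is plain, by
Lemma~\ref{lem:thin}(b). Suppose that $v$ is thin. It does not give by (R2), and
it gives by (R1) only if it is plain. So $v$ is plain and gives one token, to its
parent. The edge to its child is a firm out-edge or an open in-edge, and it
brings a token by (R3) or (R1). If $v$ owns no edge, it gives only by (R3), and
its loose in-edge is open. If $v$ owns both edges, it gives one token, and it
receives one by \eqref{eq:except}.

In the remaining cases $\deg v\ge3$.

\emph{Case 2: $v$ gives by (R3), and is plain and not busy.} Then $v$ gives no
other token and has no loaded in-edge.

\emph{Case 3: $v$ gives by (R3), and is busy or not plain.} Its parent is thin
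and poor, $h(v)\ge6$, and $\lambda(v)\le4$. So $\deg v\ge4$ by
Lemma~\ref{lem:thin}(b). Lemma~\ref{lem:swap}(b) excludes weak and type A
in-edges, and Lemma~\ref{lem:swap}(c) excludes type B. The tail of a type C
in-edge would be a second parent of $v$. Hence $v$ receives at least two tokens.

\emph{Case 4: $v$ gives only by (R2).} By Lemma~\ref{lem:needy}(a), $v$ has no
loaded in-edge.

\emph{Case 5: $v$ gives only by (R1).} By Lemma~\ref{lem:one}, we may assume
that $v$ has exactly one loaded in-edge. If $v$ is not a firm child,
\eqref{eq:except} still leaves an edge. If $v$ is a firm child of a vertex that
is not thin, it is needy and receives a token by (R2). If it is a firm child of
a thin vertex, this parent is poor by Lemma~\ref{lem:one}, as the edge of $v$
does not have type C. Then $\deg v\ge4$ and $v$ has no weak in-edge, so
\eqref{eq:except} again leaves an edge.
\end{proof}

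\begin{lemma}\label{lem:strict}
Some vertex receives more tokens than it gives.
\end{lemma}

\begin{proof}
Assume not. Then every vertex receives exactly as many tokens as it gives. In
particular, a vertex that gives nothing has no open in-edge.

Let $L\ge5$ be the largest level in $H$, and call the vertices of $H$ on this
level \emph{bottom} vertices. They are not plain, and each owns at most one
edge. A bottom firm child $b$ lies on a horizontal edge, so $\lambda(b)\le1$;
also $D(b)=X(b)=S(b)$. Call a loose edge \emph{deep} if its tail has level at
least $\max\{5,L-1\}$. Every loose edge at a bottom vertex is deep.

\emph{Step 1: Every deep loaded edge has type A, and every thin bottom vertex is
a firm child.} First, no cross edge $z\to v$ of type A enters a vertex $v$ of
degree two that owns a loose edge. Indeed, Lemma~\ref{lem:thin}(a) would give
$\Gamma(v)\ge5(s(z)+s(v))>n$.

Let $y$ own a deep edge of type B. As $y$ is rich, it has no open in-edge. It
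has no loaded cross in-edge either. Such an edge contributes at least
$5\cdot\frac56m$ to $\Gamma(y)$ even without $S(y)$, and $D(y)$ contributes more
than $6m$. Moreover, $y$ owns no second edge. That edge would be firm with a
bottom head, so that $|D(y)|>2m$ by Lemma~\ref{lem:two}, and $\Gamma(y)>12m$.

It follows that $y$ has a loaded in-edge $c\to y$ that is not a cross edge.
Otherwise $y$ would be a thin firm child owning a cross edge, and this edge
would not have type B. So $c$ is a bottom vertex and $y$ is not. Thus no bottom
vertex owns an edge of type B, nor, by Lemma~\ref{lem:one}, one of type C.
Hence $c\to y$ has type A. The vertex $c$ is thin and gives nothing, so its
in-edge, which is horizontal, has type A as well. We excluded this above.

So no deep edge has type B, and by Lemma~\ref{lem:one} none has type C. Finally,
a loose in-edge of a thin bottom vertex would be a deep cross edge that is
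neither open, nor weak, nor of type A. As a consequence, every edge owned by a
bottom vertex and leading to a parent is open.

\emph{Step 2: Every bottom vertex owns an edge.} Suppose that $w$ owns none. By
Step 1 and Lemma~\ref{lem:swap}(b), at most one of its loose in-edges is not
open, and all are open if $\deg w=2$. So $w$ receives a token and must give one.
This is possible only in Case 3 of Lemma~\ref{lem:tokens}. There $w$ receives
two tokens, while it gives only one.

Thus every bottom vertex that is not thin has degree at least three and owns an
open edge. If it is not a firm child, it gives one token and has two loose
in-edges that are not weak. Therefore
\begin{equation}\label{eq:star}
\text{every bottom vertex is a firm child or has an in-edge of type A.}
\end{equation}

\emph{Step 3: Parents of bottom firm children.} Let $p\to b$ be firm, with $b$ a
bottom vertex. Then $p$ owns no other edge. If it owned a loose edge,
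Lemma~\ref{lem:two} would give $s(b)>2m$ and $\Gamma(p)\ge5s(b)>10m$. If it had
a second firm child $b'$, say with $s(b')\le s(b)$, we would get $s(b)+s(b')>2m$
and $\Gamma(b)\ge6s(b)+4s(b')>10m$.

Suppose further that $p$ is not thin and $b$ is not needy. Then $\deg p\ge3$, so
$p$ has a loose in-edge that is not weak. We claim that $L\ge6$ and that
\begin{enumerate}
\item[(i)] $p$ is the head of a loaded cross edge, or
\item[(ii)] a child $c\ne b$ of $p$ is the head of a horizontal edge of type A.
\end{enumerate}
If the in-edge is loaded, it is a cross edge by Step 1, and (i) holds. If it is
open, then $p$ gives exactly one token, by (R3). This rules out Case 3, so $p$
is plain and $h(p)\ge5$. The tail $c$ of the open edge is then a bottom vertex
whose only parent is $p$. It is not a firm child, so \eqref{eq:star} yields
(ii).

\emph{Step 4: No edge of type A joins two bottom vertices.} Let $z$ be the tail
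of such an edge. It is a firm child of some $p$, and it is not needy. If $p$ is
thin, Lemma~\ref{lem:thin}(b) gives $n\le4s(p)+5s(z)<4s(p)+6s(z)\le\Gamma(z)$.

Otherwise Step 3 applies, and $S(z)$ contributes at least $\frac56(L+1)m>5m$ to
$\Gamma(z)$. If the edge provided by (i) or (ii) has type A, it contributes at
least $5m$ by \eqref{eq:load}. If not, it is not deep, so $L\ge7$ and
$\Gamma(z)>\frac{40}6m+4m$. Each case contradicts Lemma~\ref{lem:gain}.

Hence no bottom vertex is needy, and (ii) never occurs. Call a firm child on
level 5 or deeper \emph{supported} if its parent $p$ is rich or is the head of a
loaded cross edge. Its \emph{support} is $D(p)$ or that edge, respectively. By
Step 3, a bottom firm child whose parent is not thin is supported.

If $L\le6$, all loaded edges are deep and so have type A. In this case, if a
directed path of $t\le3$ open edges leads from a supported vertex to the owner
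$w$ of a loose edge, then
\begin{equation}\label{eq:support}
\text{the support contributes more than $(4-t)m$ to $\Gamma(w)$.}
\end{equation}

\emph{Step 5: No edge of type A enters a bottom vertex.} Let $z\to w$ be such an
edge. By Step 4, $h(z)=L-1$, so $L\ge6$ and $w$ has two parents. Hence $w$ has
degree three and owns an open cross edge $w\to w_1$.

Let $L\ge7$. Then $\Gamma(z)\ge7s(z)$, and Lemmas~\ref{lem:gain}
and~\ref{lem:thin}(a) give $s(z)\le2s(w)$. The third neighbor of $w$ has
positive weight at $w$, so
\[
  \Gamma(w)>6s(z)+8s(w)\ge8s(z)+4s(w)\ge n,
\]
a contradiction.

Let $L=6$. By Lemma~\ref{lem:swap}(b) applied to $z$, no in-edge of $w_1$ has a
thin tail. So all its loose in-edges are open. The vertex $w_1$ must give a
token. It cannot do so by (R3), as it is not plain and is not a firm child of a
thin vertex. It cannot do so by (R2), as no bottom vertex is needy. Thus it owns
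an open edge $w_1\to w_2$, and so it is poor and not thin. It has no plain
child, and therefore owns no other edge. Since it receives only one token, it is
a firm child. The edge $w_1w_2$ is then a cross edge, and the same reasoning
applies to $w_2$.

Both $w_1$ and $w_2$ are supported. We know this already for a bottom vertex.
Suppose that $h(w_i)=5$ and that its parent $p$ is poor. The only short edge of
$p$ leads to $w_i$, which is not needy, so $p$ gives nothing. The vertex $p$ is
not thin and does not own the edge to its own parent, so $\deg p\ge3$. It has no
loaded in-edge and no busy child. By \eqref{eq:except} it receives a token, a
contradiction. Now \eqref{eq:load} and \eqref{eq:support} give
$\Gamma(w_2)>\frac{15}4m+3m+4m>10m$.

\emph{Step 6: The final contradiction.} By \eqref{eq:star} and Step 5, all
bottom vertices are firm children. The out-edge of a thin one is horizontal and
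weak, so some bottom vertex is not thin. Each such vertex owns one open
horizontal edge, and it has at least one open in-edge from another such vertex.
Hence each has exactly one, and these edges form directed cycles.

Every vertex on these cycles is supported. Otherwise its parent would be thin
and poor, and Lemmas~\ref{lem:thin}(b) and~\ref{lem:swap}(b) would give it two
open in-edges. Take consecutive vertices $b_3\to b_2\to b_1\to b_0$ on a cycle.
The sets counted in their supports are disjoint by Lemma~\ref{lem:disjoint},
with paths of length at most 7 and level differences at most 2. If $L\le6$, then
\eqref{eq:support} gives $\Gamma(b_0)>4m+3m+2m+m=10m$.

Let $L\ge7$. For $t=0,1$ we find a contribution of at least $(6-t)m$ at the
parent $p$ of $b_t$. This is clear if $p$ is rich. If $p$ has a deep loaded
in-edge, this edge has type A and contributes at least $\frac54(5-t)m$.
Otherwise $p$ has two parents. By Step 3 it owns only the edge to $b_t$, so it
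gives nothing and has two loose in-edges that are not weak. Both are loaded
cross edges, and each contributes more than $(4-t)m$. Altogether
$\Gamma(b_0)\ge11m$, contradicting Lemma~\ref{lem:gain}.
\end{proof}

In total, as many tokens are received as are given. So
Lemmas~\ref{lem:tokens} and~\ref{lem:strict} contradict each other, and the
equilibrium $G$ does not exist. We have proved the following.

\begin{theorem}\label{thm:girth}
If a Nash equilibrium contains a cycle and has girth at least 11, then
$\alpha<6n/5$.
\end{theorem}

\section{Small cycles and the main result}

For small girth we use the following computer-aided result. It was obtained by
maximizing $\alpha$ in linear programs that describe the strategy changes along
a shortest cycle, over all ways of assigning owners to its edges. We quote the
bounds as published and have not repeated the computation.

\begin{proposition}[{\cite[Section 4]{MMM}}]\label{prop:small}
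Let a Nash equilibrium have girth $c\le10$. Then $\alpha\le n$ for $c\le7$,
$\alpha\le\frac{191}{185}n$ for $c=8$, $\alpha\le\frac{13}{12}n$ for $c=9$, and
$\alpha\le1.2n$ for $c=10$.
\end{proposition}

The experiments of \cite{MMM} for $c>10$ are not used. Theorem~\ref{thm:girth}
and Proposition~\ref{prop:small} together cover every finite girth, which gives
our main result.

\begin{theorem}\label{thm:main}
If $\alpha>6n/5$, then all Nash equilibria are trees.
\end{theorem}

By \cite{FLMPS}, the price of anarchy is therefore at most 5 for $\alpha>6n/5$.
Theorem~\ref{thm:main} also confirms the conjecture of \cite{MMM} that non-tree
equilibria require $\alpha\le1.3n$. That paper further suggests that strategy
changes along a single cycle suffice to prove this. Our proof uses other changes
as well, so it does not decide that question.

\end{document}
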